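# A DIRECT CONVERGENCE PROOF FOR THE ALTERNATING RESOLVENT ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Tuyen proved that a regularized method of alternating resolvents converges strongly for two accretive operators which satisfy a range condition and have a common zero. Their space is uniformly convex and has either a uniformly Gâteaux differentiable norm or a weakly sequentially continuous duality mapping. We give a short, self-contained proof. Unrolling the recursion produces a weighted mean, and the limit is found by minimizing the mean square distance to the iterates. No implicit path, auxiliary iteration or proof of asymptotic regularity is needed. We assume that the regularization parameters tend to zero with divergent sum and that the resolvent parameters are bounded away from zero.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

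*Key words and phrases.* accretive operators, alternating resolvents, common zeros, weighted means, sunny nonexpansive retraction.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $j$. An operator $A:D(A)\subset E\to 2^E$ is *accretive* when $\langle b-b',j(a-a')\rangle\ge0$ for all $b\in Aa$ and $b'\in Aa'$. Its resolvents $J_t^A=(I+tA)^{-1}$, $t>0$, are nonexpansive maps from $R(I+tA)$ to $D(A)$, and each has fixed point set $A^{-1}0$. Given two such operators, we look for a point of
$$S:=A^{-1}0\cap B^{-1}0 .$$

For one maximal monotone operator in a Hilbert space, the classical method is the proximal point algorithm [15], which iterates resolvents. For two operators one can alternate the resolvents, as Bauschke, Combettes and Reich [3] did. The convergence is then weak, and Hundal [9] showed that it need not be strong even for two projections. A remedy is to move the iterate slightly towards an anchor $u$, following Halpern [8], or towards its image under a contraction $f$, following Moudafi [13]. Boikanyo and Moroşanu [4] studied anchored alternating resolvents in Hilbert spaces; see also Dinis and Pinto [6].

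In 2017, Kim and Tuyen [10] considered in Banach spaces the algorithm
$$
\begin{cases}
z_{2n+1}=J^A_{\beta_n}\big(\alpha_nf(z_{2n})+(1-\alpha_n)z_{2n}\big), & n\ge0,\\
z_{2n}=J^B_{\gamma_n}(z_{2n-1}), & n\ge1 .
\end{cases}\tag{1.1}
$$
Their main result [10, Theorem 3.4] is its strong convergence in the two classes of spaces named in the abstract. They first take $f\equiv u$ and derive asymptotic regularity from conditions on the variation of the parameters. They then treat the two classes separately, and finally pass to general $f$ by a comparison argument. For a uniformly Gâteaux differentiable norm they rely on the convergence of the implicit path
$$w_t=tu+(1-t)Tw_t,\qquad t\downarrow0, \tag{1.2}$$
of a nonexpansive map $T$. That result goes back to Reich [14] and Takahashi and Ueda [18].

The most economical alternative known to us is that of Aoyama and Toyoda [1, 2], who treat resolvents and, more generally, strongly nonexpansive sequences. They need no variation conditions, so we claim no novelty for dropping those. Their proof also takes the convergence of (1.2) as an input. It then uses a lemma transferring an inequality from the path to the iterates, Maingé's subsequence lemma [12], Xu's recursion lemma [19], and Suzuki's reduction [17] of contractions to anchors.

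Our aim is to prove the theorem of Kim and Tuyen by a single argument. The convergence of (1.2) is usually proved by minimizing a limit of squared distances to the path [14, 18]; see [11] for the history. We borrow that device and apply it to the iterates themselves, *using the weights that appear when the recursion is unrolled*. With these weights, the first-order condition at the minimizer already forces the iterates to converge. Thus the work normally spent on (1.2) alone proves the whole theorem, and the later stages disappear. Shioji and Takahashi [16] applied Banach limits to Halpern iterates, but in combination with the path. We have not seen the present use of the weights elsewhere.

Theorem 3.1 below contains [10, Theorem 3.4]. We then recover the asymptotically regular and inexact versions given in [10].

## 2. Preliminaries

In a smooth space, $j(x)$ is the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$. The norm is *uniformly Gâteaux differentiable* if, for each $h$, the quotient $(\|x+th\|-\|x\|)/t$ converges uniformly on the unit sphere as $t\to0$. The map $j$ is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $j(x_n)\overset{*}{\rightharpoonup}j(x)$; smoothness is part of this assumption.

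The space is *uniformly convex* if for each $\varepsilon\in(0,2]$ there is $\delta(\varepsilon)\in(0,1]$ such that $\|(x+y)/2\|\le1-\delta(\varepsilon)$ whenever $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon$. Such a space is reflexive and strictly convex. A retraction $Q$ of a convex set $C$ is *sunny* if $Qw=Qu$ whenever $u\in C$, $t\ge0$ and $w=Qu+t(u-Qu)\in C$.

Since $2\langle x,j(x+y)\rangle\le\|x\|^2+\|x+y\|^2$, we have
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle .\tag{2.1}$$
If $A$ is accretive, pairing with $j(a-a')$ gives
$$\|a-a'\|\le\|a-a'+t(b-b')\|\qquad(b\in Aa,\ b'\in Aa',\ t>0).\tag{2.2}$$

The next three lemmas are known, and we include their proofs. The second goes back to Bruck and Reich [5]; for the third see [7].

**Lemma 2.1.** *Suppose that the norm of $E$ is uniformly Gâteaux differentiable, or that $E$ is reflexive and $j$ is weakly sequentially continuous. Then, for each $h\in E$, the function $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets.*

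*Proof.* In the first case the function is homogeneous, and on the unit sphere it is bounded and is a uniform limit of Lipschitz functions. In the second case, suppose that $a_n,b_n$ are bounded, $a_n-b_n\to0$ and $|\langle h,j(a_n)-j(b_n)\rangle|\ge\varepsilon>0$. Along a subsequence, $a_n$ and $b_n$ have a common weak limit, which contradicts the continuity of $j$. $\square$

**Lemma 2.2.** *Let $E$ be smooth and uniformly convex, and let $R,\varepsilon>0$. There is $K>0$ such that*
$$\|y-v\|\le\varepsilon+K\big(\|y-p\|^2-\|v-p\|^2\big)$$
*whenever $A$ is accretive, $0\in Ap$, $t>0$, $v=J_t^Ay$ and $\|y-p\|\le R$.*

*Proof.* Since $\|v-p\|\le\|y-p\|$, we may assume $\|y-v\|>\varepsilon$. Then $\|y-p\|>\varepsilon/2$. Put $\delta=\delta(\varepsilon/R)$. By (2.2) with $t/2$ in place of $t$,
$$\|v-p\|\le\big\|\tfrac12(y-p)+\tfrac12(v-p)\big\|\le(1-\delta)\|y-p\| .$$
So the difference of squares is at least $\delta\varepsilon^2/4$. As $\|y-v\|\le2R$, we can take $K=8R/(\delta\varepsilon^2)$. $\square$

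**Lemma 2.3.** *Let $E$ be smooth, $C\subset E$ convex and $S\subset C$. A map $Q:C\to S$ is a sunny nonexpansive retraction onto $S$ if and only if $\langle u-Qu,j(p-Qu)\rangle\le0$ for all $u\in C$ and $p\in S$.*

*Proof.* Assume the inequality. Taking $u=p$ gives $Qp=p$. Adding its instances for $(u,Qw)$ and $(w,Qu)$ gives $\|Qu-Qw\|^2\le\langle u-w,j(Qu-Qw)\rangle$, so $Q$ is nonexpansive. If $w=Qu+t(u-Qu)$, multiplying the first instance by $t$ before adding gives $\|Qu-Qw\|^2\le0$.

Conversely, a sunny nonexpansive retraction satisfies $\|Qu-p\|^2\le\|Qu-p+t(u-Qu)\|^2$ for $t\in[0,1]$. Differentiate at $t=0$. $\square$

We now introduce the mean. Let $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$. For a real sequence $\{a_n\}$ put
$$W_N=\prod_{n<N}(1-\theta_n)^{-1},\qquad M_N(a_n)=\frac1{W_N}\sum_{n<N}\theta_nW_{n+1}a_n .$$
For example, $\theta_n=1/(n+2)$ gives $M_N(a_n)=(a_0+\dots+a_{N-1})/(N+1)$.

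We have $W_N\uparrow\infty$ and $\theta_nW_{n+1}=W_{n+1}-W_n$. Hence the weights in $M_N$ sum to $1-1/W_N$, and the weight of each fixed index tends to $0$. Consequently, for any free ultrafilter $\mathcal U$ on $\mathbb N$,
$$\mu(a_n)=\lim_{N\to\mathcal U}M_N(a_n)\tag{2.3}$$
is a positive linear functional on bounded sequences which extends the ordinary limit.

The following lemma comes from the unrolling that underlies Xu's lemma [19]. It makes no sign assumption on $\limsup s_n$.

**Lemma 2.4.** *Let $d_n\ge0$, $\rho_n\ge0$ and $s_n$ be bounded sequences with*
$$d_{n+1}+\rho_n\le(1-\theta_n)d_n+\theta_ns_n .$$
*Then $\lim_{\mathcal U}d_N\le\mu(s_n)$ and $\mu(\rho_n)=0$.*

*Proof.* Multiply by $W_{n+1}$, sum over $n<N$ and divide by $W_N$:
$$d_N+M_N(\rho_n/\theta_n)\le d_0/W_N+M_N(s_n).$$
This proves the first claim, and shows that $M_N(\rho_n/\theta_n)\le L$ for some constant $L$. For each $\varepsilon>0$ we have $\rho_n\le\varepsilon\rho_n/\theta_n$ for all large $n$, so $\mu(\rho_n)\le\varepsilon L$. $\square$

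## 3. Main results

We collect the hypotheses on the data of (1.1).

**Condition H.**

1. $C\subset E$ is closed and convex, $z_0\in C$, and $f:C\to C$ is a contraction.
2. $A$ and $B$ are accretive, $S\ne\emptyset$, and $D(A)\cup D(B)\subset C\subset R(I+tA)\cap R(I+tB)$ for all $t>0$.
3. $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n,\gamma_n\ge r$ for some $r>0$.

The bound $\alpha_n\le1$ keeps the iteration well defined. It costs no generality, since finitely many steps can be discarded.

**Theorem 3.1.** *Let $E$ be a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable or whose duality mapping is weakly sequentially continuous. Under Condition H, the sequence (1.1) converges strongly to the unique $q\in S$ satisfying*
$$\langle f(q)-q,j(p-q)\rangle\le0\qquad\text{for all }p\in S.\tag{3.1}$$
*Moreover, there is a unique sunny nonexpansive retraction $Q_S$ of $C$ onto $S$, and $q=Q_Sf(q)$.*

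*Proof.* Choose $\lambda\in(0,1)$ such that $f$ is $(1-\lambda)$-Lipschitz, and put $g=f-I$. Then
$$\langle g(x)-g(y),j(x-y)\rangle\le-\lambda\|x-y\|^2\qquad(x,y\in C).\tag{3.2}$$
If $x,y\in S$ both solve (3.1), the left side is nonnegative. So (3.1) has at most one solution.

Write
$$x_n=z_{2n},\qquad y_n=x_n+\alpha_ng(x_n),\qquad v_n=z_{2n+1},$$
so that $v_n=J^A_{\beta_n}y_n$ and $x_{n+1}=J^B_{\gamma_{n+1}}v_n$. For $p\in S$,
$$\|x_{n+1}-p\|\le\|v_n-p\|\le\|y_n-p\|\le(1-\lambda\alpha_n)\|x_n-p\|+\alpha_n\|g(p)\|.\tag{3.3}$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|g(p)\|/\lambda\}$. Thus all three sequences are bounded, and $y_n-x_n\to0$.

Fix a free ultrafilter $\mathcal U$, let $\mu$ be the mean (2.3) with $\theta_n=\lambda\alpha_n$, and put
$$\varphi(x)=\mu\big(\|y_n-x\|^2\big)\qquad(x\in C).$$

*Step 1. Averaging the recursion.* Let $p\in S$, $d_n=\|x_n-p\|^2$ and $\rho_n=\|y_n-p\|^2-d_{n+1}\ge0$. By (2.1),
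$$d_{n+1}+\rho_n\le d_n+2\alpha_n\langle g(x_n),j(y_n-p)\rangle .$$
So Lemma 2.4 applies with $s_n=d_n+\frac2\lambda\langle g(x_n),j(y_n-p)\rangle$. Replacing $x_n$ by $y_n$ changes $s_n$ by a null sequence. Hence
$$\lim_{\mathcal U}\|x_N-p\|^2\le\varphi(p)+\frac2\lambda\,\mu\big(\langle g(y_n),j(y_n-p)\rangle\big)\qquad(p\in S).\tag{3.4}$$

The lemma also gives $\mu(\rho_n)=0$. Put $\eta_n=\|y_n-v_n\|+\|v_n-x_{n+1}\|$. For each $\varepsilon>0$, Lemma 2.2 applied to the two resolvents gives $\eta_n\le2\varepsilon+K\rho_n$, with $K$ independent of $n$. Therefore
$$\mu(\eta_n)=0.\tag{3.5}$$

*Step 2. Some minimizer of $\varphi$ over $C$ lies in $S$.* Let $x\in C$. Apply (2.2), with $t=r$, to $(y_n-v_n)/\beta_n\in Av_n$ and $(x-J_r^Ax)/r\in AJ_r^Ax$:
$$\|v_n-J_r^Ax\|\le\Big\|v_n-x+\frac r{\beta_n}(y_n-v_n)\Big\|\le\|v_n-x\|+\eta_n .$$
In the same way, $\|x_{n+1}-J_r^Bx\|\le\|x_{n+1}-x\|+\eta_n$. Both $v_n$ and $x_{n+1}$ lie within $\eta_n$ of $y_n$, so
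$$\|y_n-Tx\|\le\|y_n-x\|+3\eta_n\qquad\text{for }T\in\{J_r^A,J_r^B\}.$$
Squaring and using (3.5) and boundedness, we get $\varphi(Tx)\le\varphi(x)$.

The function $\varphi$ is continuous, convex and coercive, and $E$ is reflexive. Its minimizers over $C$ therefore form a nonempty closed convex set, which both maps $T$ leave invariant. Fix $p\in S$. By reflexivity and strict convexity, this set has exactly one point $q$ nearest to $p$. Since $\|Tq-p\|\le\|q-p\|$, both maps fix $q$. Thus $q\in S$.

*Step 3. The iterates converge to $q$ along $\mathcal U$.* For $t\in(0,1]$ the point $q+tg(q)$ lies in $C$. By minimality and (2.1),
$$0\le\varphi(q+tg(q))-\varphi(q)\le-2t\,\mu\big(\langle g(q),j(y_n-q-tg(q))\rangle\big).$$
Divide by $t$ and let $t\downarrow0$. By Lemma 2.1 the pairings converge uniformly in $n$, so
$$\mu\big(\langle g(q),j(y_n-q)\rangle\big)\le0.\tag{3.6}$$
With (3.2), this gives $\mu(\langle g(y_n),j(y_n-q)\rangle)\le-\lambda\varphi(q)$. Now (3.4) with $p=q$ yields
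$$\lim_{\mathcal U}\|x_N-q\|^2+\varphi(q)\le0 .$$
Hence $\lim_{\mathcal U}x_N=q$ in norm, and $\varphi(q)=0$.

*Step 4. The point $q$ solves (3.1).* Let $p\in S$. The right side of (3.4) is $\mu(F(y_n))$, where
$$F(y)=\|y-p\|^2+\frac2\lambda\langle g(y),j(y-p)\rangle .$$
This function is bounded on bounded subsets of $C$, and it is continuous by Lemma 2.1. So for each $\varepsilon>0$ there is $L$ with $|F(y_n)-F(q)|\le\varepsilon+L\|y_n-q\|^2$ for all $n$. As $\varphi(q)=0$, we obtain $\mu(F(y_n))=F(q)$. Thus (3.4) reads $\|q-p\|^2\le F(q)$, which is (3.1).

By uniqueness, $q$ does not depend on $\mathcal U$. Every infinite set of indices belongs to some free ultrafilter, so Step 3 gives $x_n\to q$. Then $v_n\to q$ by (3.3), and hence $z_n\to q$.

Finally, apply what we have proved to $f\equiv u$ for each $u\in C$, and call the solution of (3.1) $Q_Su$. By Lemma 2.3, $Q_S$ is the unique sunny nonexpansive retraction of $C$ onto $S$. For general $f$, (3.1) says exactly that $q=Q_Sf(q)$. $\square$

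**Remark 3.1.** Beyond reflexivity and strict convexity, uniform convexity was used only for (3.5). That equality is automatic when the sequence is asymptotically regular, which leads to the next result.

**Theorem 3.2.** *Let $E$ be reflexive. Assume Condition H, $z_{n+1}-z_n\to0$, and one of the following:*

(i) *$E$ is strictly convex and its norm is uniformly Gâteaux differentiable;*

(ii) *$j$ is weakly sequentially continuous and there is a sunny nonexpansive retraction of $C$ onto $S$.*

*Then $\{z_n\}$ converges strongly to the unique solution $q\in S$ of (3.1), and $q=Q_Sf(q)$ for any sunny nonexpansive retraction $Q_S$ of $C$ onto $S$.*

*Proof.* Keep the notation above. Now $\eta_n\to0$, and (3.2)–(3.4) hold as before. In case (i), Steps 2–4 apply unchanged, and Lemma 2.3 gives the last assertion.

In case (ii), let $q$ be the fixed point of the contraction $Q_Sf$. It solves (3.1) by Lemma 2.3. Suppose that $y_n\rightharpoonup w$ along a subsequence. Then $w\in C$, and $v_n\rightharpoonup w$ along the same subsequence. Passing to the limit in
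$$\Big\langle\frac{y_n-v_n}{\beta_n}-\frac{w-J_r^Aw}{r},\,j(v_n-J_r^Aw)\Big\rangle\ge0$$
gives $w=J_r^Aw$. Likewise $w=J_r^Bw$, so $w\in S$. Reflexivity, weak continuity of $j$ and (3.1) now give $\limsup_n\langle g(q),j(y_n-q)\rangle\le0$. Thus (3.6) holds for every $\mathcal U$. The rest of Step 3, together with (3.3), gives $z_n\to q$. $\square$

**Remark 3.2.** For $f\equiv u$, cases (i) and (ii) give the convergence to $Q_Su$ stated in Theorems 3.3 and 3.1 of [10], respectively. Unlike Theorem 3.1 above, Theorem 3.2 does not construct $Q_S$. In case (i) its existence is known and is not used in our convergence proof. In case (ii) it is taken as given in [10] as well.

The same weights handle errors, and give [10, Theorem 3.6]. Recall that an accretive operator $A$ is *m-accretive* if $R(I+tA)=E$ for all $t>0$.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1 with $C=E$, so that $A$ and $B$ are m-accretive. Let $e_n,e'_n\in E$, and suppose that each of $\{\|e_n\|\}$ and $\{\|e'_n\|\}$ is summable or is $o(\alpha_n)$. Then, for any $u_0\in E$, the sequence*
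$$
\begin{cases}
u_{2n+1}=J^A_{\beta_n}\big(\alpha_nf(u_{2n})+(1-\alpha_n)u_{2n}+e_n\big), & n\ge0,\\
u_{2n}=J^B_{\gamma_n}(u_{2n-1}+e'_n), & n\ge1,
\end{cases}
$$
*converges strongly to the point $q=Q_Sf(q)$.*

*Proof.* Start (1.1) at $z_0=u_0$. Put $\Delta_0=0$ and $\Delta_n=\|u_{2n-1}-z_{2n-1}\|$ for $n\ge1$. With $\theta_n=\lambda\alpha_n$ as before,
$$\|u_{2n}-z_{2n}\|\le\Delta_n+\|e'_n\|,\qquad \Delta_{n+1}\le(1-\theta_n)\Delta_n+\|e_n\|+\|e'_n\| .$$
Write $\|e_n\|+\|e'_n\|=\theta_ns_n+\sigma_n$ with $s_n,\sigma_n\ge0$, $s_n\to0$ and $\sum\sigma_n<\infty$. Unrolling as in Lemma 2.4 gives
$$\Delta_N\le M_N(s_n)+\sum_{n<N}\frac{W_{n+1}}{W_N}\sigma_n .$$
Both terms tend to $0$, the second by dominated convergence. Hence $u_n-z_n\to0$, and Theorem 3.1 applies. $\square$

## 4. Applications

The Hilbert space applications in [10, Section 4] are obtained by choosing particular maximal monotone operators, so they follow from Theorem 3.1. We record the case of convex minimization.

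**Corollary 4.1.** *Let $h_1,h_2$ be proper lower semicontinuous convex functions on a real Hilbert space $H$, with $S=\operatorname{argmin}h_1\cap\operatorname{argmin}h_2\ne\emptyset$. Let $f$ be a contraction of $H$, and let the parameters satisfy part 3 of Condition H. For $z_0\in H$ and $n\ge0$, define*
$$z_{2n+1}=\operatorname{prox}_{\beta_nh_1}\big(\alpha_nf(z_{2n})+(1-\alpha_n)z_{2n}\big),\qquad z_{2n+2}=\operatorname{prox}_{\gamma_{n+1}h_2}(z_{2n+1}),$$
*where $\operatorname{prox}_{h}(y)$ minimizes $h+\frac12\|\cdot-y\|^2$. Then $\{z_n\}$ converges strongly to the point $q=P_Sf(q)$, where $P_S$ is the metric projection onto $S$.*

*Proof.* The subdifferential $\partial h_i$ is monotone, its zeros are the minimizers of $h_i$, and its resolvents are the everywhere defined maps $\operatorname{prox}_{th_i}$. Apply Theorem 3.1 with $C=H$. Since $j=I$, (3.1) means that $q=P_Sf(q)$. $\square$

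Taking the indicator functions of two intersecting closed convex sets gives the corresponding result for alternating projections.
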